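# THE MEAN NUMBER OF ITERATIONS OF THE PRIMAL-DUAL ALGORITHM ON A RANDOM TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The algorithm of Dantzig, Ford and Fulkerson is applied, from the zero dual solution, to an $m\times n$ transportation problem with independent exponential costs and uniformly distributed supply and demand vectors. An exact formula is found for the mean number of iterations. As $m$ and $n$ tend to infinity, in any ratio, this mean is
$$(m+n)\Big(\tfrac18\ln\frac{mn}{m+n}+\kappa+o(1)\Big),$$
where $\kappa\approx1.30$ is an explicit constant.

## 1. INTRODUCTION

Ford and Fulkerson [5] carried Kuhn's assignment method [8] over to transportation problems, and with Dantzig [2] they recast it as a form of the simplex process. In that form it is a Phase I. Error variables are driven out of the basis, while a dual solution selects the entering columns so that no Phase II is needed. The evidence offered for its efficiency was experimental.

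Zadeh [10] later found transportation problems on which the method takes exponentially many steps. Brunsch, Cornelissen, Manthey, Röglin and Rösner [1] proved a smoothed bound which, for uniform costs and arbitrary supplies and demands, gives $O(mn(m+n))$ augmentations on the average. Hénon [6] observed roughly linear growth in trials of a related method.

We ask what is paid for merging the two phases. On a nondegenerate problem, feasibility alone takes $m+n-1$ pivots, as in the northwest corner rule. The primal-dual algorithm takes more, because some of its pivots remove a shipment from the basis instead of an error. How many more?

For the random problems of the summary, the question has an exact answer. The mean number of extra pivots, divided by $m+n-1$, is the mean number of sources on the cycles of a simple random mapping (Theorem 1). It follows that the mean number of iterations never exceeds
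$$(m+n-1)\big(\tfrac18\ln\min(m,n)+2.1\big).$$
We also find the limiting mean number of iterations per equation needed to reduce the infeasibility by any fixed factor (Theorem 2), and the first two terms of the total (Theorem 3). The growth is not linear, although the departure from linearity is very slow. All these results concern mean values in this one model.

Three ideas are borrowed. Integrating out the nonbasic exponential costs goes back to Dyer, Frieze and McDiarmid [3]. Mordant [9], studying the optimal cost of a random assignment, takes the gaps between ordered dual variables as coordinates and arrives at a Ferrers pattern. We do this for each intermediate basis of the algorithm. The passage from trees to mappings is Joyal's [7], in the form given to it for Ferrers graphs by Ehrenborg and van Willigenburg [4].

## 2. THE PRIMAL AND DUAL PROBLEMS

There are $m$ sources and $n$ sinks, together called nodes. The supply vector is uniformly distributed on the simplex $a_i\ge0$, $\sum a_i=1$. The demand vector is uniformly distributed on $b_j\ge0$, $\sum b_j=1$. Each cost $c_{ij}$ is exponential with mean 1. The two vectors and the $mn$ costs are independent.

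The extended primal problem has nonnegative shipments $x_{ij}$ and errors $\varepsilon_i,\varepsilon'_j$, subject to
$$\sum_jx_{ij}+\varepsilon_i=a_i,\qquad \sum_ix_{ij}+\varepsilon'_j=b_j.\tag{1}$$
Put $z=\sum c_{ij}x_{ij}$ and $w=\sum\varepsilon_i+\sum\varepsilon'_j$, and note that $\sum\varepsilon_i=\sum\varepsilon'_j=w/2$. We seek the least $z$ with $w=0$.

Write the dual variables of (1) as $y_i$ and $-y'_j$, and call $y_i,y'_j$ the *levels* of the nodes. The dual constraints are
$$y_i-y'_j\le c_{ij}.\tag{2}$$
A cell $(i,j)$ is *tight* if equality holds. Adding a constant to all levels does not affect (2).

The restricted primal minimizes $w$ with shipments allowed only in tight cells. An *iteration* adds to the dual variables the largest multiple $\theta$ of the optimal multipliers of this problem that preserves (2), and then solves the new restricted primal. The algorithm starts with all levels zero, so that $w=2$, and stops when $w=0$. As the costs are positive, the bounding equation of [2] is not needed.

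Let $N$ be the number of iterations, and let $N(p_0)$ be the number begun with $w>2p_0$.

With probability one the data have two properties, which we assume. No nonempty proper set of nodes has equal supply and demand, and no nontrivial integer combination of the costs vanishes.

## 3. THE COURSE OF THE ALGORITHM

A *state* is a forest $F$ of cells on the $m+n$ nodes, with one node of each component marked *open* and the others *closed*. At least one source and one sink must be open. The shipments in $F$ and the errors of the open nodes form a basis of (1). The state is *feasible* if these $m+n$ basic variables are positive.

The levels of a state at *time* $t$ are determined by
$$y_i=t\ \text{ at open sources},\qquad y'_j=0\ \text{ at open sinks},\qquad y_i-y'_j=c_{ij}\ \text{ on }F.$$
Nodes in the component of an open source are *rising*: their levels increase with $t$ at unit rate. The other nodes are *resting*. The state is *admissible* at time $t>0$ if
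$$\text{every closed node has level in }(0,t),\qquad y_i-y'_j<c_{ij}\ \text{ off }F.\tag{3}$$

An *exit* is a cell $e$ from a rising source to a resting sink. It is tight at just one time. The pair $(F,e)$ is *critical* if that time is positive and all the conditions (3), except the one for $e$, hold then. Feasibility depends only on the supplies and demands, and criticality only on the costs.

**Lemma 1.** *Each iteration is a single pivot, which starts from a state $F$ and introduces an exit $e$. The pairs $(F,e)$ that occur are exactly those that are feasible and critical, and each occurs once.*

**Proof.** The empty forest is feasible, solves the first restricted primal, and is admissible for small $t$. Suppose that a feasible state $F$ solves the present restricted primal and is admissible just after the present time.

Since the basis is nondegenerate, the optimal multipliers are unique. They are $+1$ at rising sources and resting sinks, and $-1$ elsewhere. After adding $\theta$ to all levels, a dual step of size $\theta$ is therefore an advance of $t$ by $2\theta$.

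The step ends when an exit $e$ becomes tight. There is no tie, since a tie would give an integer relation among the costs. The other conditions (3) persist, so $(F,e)$ is critical.

Now $F+e$ contains a path through $e$ from an open source to an open sink. Introducing $e$ decreases the errors at the two ends and the shipments on the cells traversed from sink to source. If two of these variables vanish together, the part of the tree between them has equal supply and demand. That part must contain every node, so $w=0$ and the algorithm stops. Otherwise just one variable vanishes, and we have a new feasible state. There are three cases.

- The error of the source vanishes. The source is now resting, and its level falls behind $t$.
- The error of the sink vanishes. The sink is now rising, and its level becomes positive.
- A shipment vanishes. Its source is now resting and its sink rising, so the cell becomes slack.

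In each case the new state is admissible just afterward. It also solves the restricted primal, since its multipliers are at most 1 and sum to $-2$ on a dropped cell. This completes the induction. As $w$ strictly decreases, no state recurs.

Conversely, for any levels and any solution of (1),
$$z+\tfrac12tw=\sum(c_{ij}-y_i+y'_j)x_{ij}+\sum(t-y_i)\varepsilon_i+\sum y'_j\varepsilon'_j+\text{const}.$$
Thus a feasible state admissible at $t$ gives the unique minimum of $z+\frac12tw$. The solution held by the algorithm at time $t$ is also a minimum. This remains true after the stopping time, because the final solution has $w=0$. If $(F,e)$ is feasible and critical, $F$ is admissible just before $e$ becomes tight. Hence the algorithm is then in state $F$, and leaves it through $e$. ∎

## 4. THE EXACT MEAN

Fix a set of $r\ge1$ open sources and a set of $q\ge1$ open sinks. Let $k=m+n-r-q$ be the number of closed nodes, which is also the number of cells of any state with these open nodes.

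We first treat feasibility. Choose one open source and one open sink. The other $m+n-2$ supplies and demands have constant density $(m-1)!\,(n-1)!$. They are obtained from the basic variables, the two chosen errors omitted, by a triangular map of determinant $\pm1$. When $w=2p$, the $k$ shipments sum to $1-p$, and the errors on each side sum to $p$. Hence, for $k\ge1$ and $0<p<1$,
$$\Pr(F\text{ feasible},\ w/2\in dp)=\frac{(m-1)!\,(n-1)!}{(k-1)!\,(r-1)!\,(q-1)!}\,(1-p)^{k-1}p^{r+q-2}\,dp.\tag{4}$$
The shape of $F$ does not enter.

We next treat criticality. Contract the open sources to a *top* node and the open sinks to a *bottom* node, keeping parallel edges. A pair $(F,e)$ is then a spanning tree $T=F+e$, together with an edge of its top-to-bottom path that is traversed from source to sink.

The $k+1$ costs on $T$ are obtained from the time at which $e$ is tight, and the $k$ closed levels at that time, by a linear map of determinant $\pm1$. In these coordinates the probability that $(F,e)$ is critical is
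$$\int \mathbf 1\{y_i>y'_j\text{ on }T\}\,\exp\Big(-\sum_{i,j}(y_i-y'_j)^+\Big),\tag{5}$$
the integral being over $t>0$ and closed levels in $(0,t)$. Here a cell of $T$ contributes its density, and any other cell contributes the probability of being slack.

Split the integral according to the order of the closed levels. An order defines a bipartite graph $G$ on the $m+n$ nodes, in which each source is joined to all lower sinks. Open sources are highest and open sinks lowest. Write $d(v)$ for the degree of $v$, and $\Pi$ for the product of the degrees of the closed nodes.

Take the $k+1$ gaps between successive levels as variables. A gap with $\alpha$ sources above it and $\beta$ sinks below it has coefficient $\alpha\beta$ in the exponent, and contributes $1/(\alpha\beta)$. The top gap has $\alpha=r$. The gaps just below closed sources have $\alpha=r+1,\dots,m$. The gap just below a closed sink $j$ has $\alpha=d(j)$. The values of $\beta$ are described symmetrically. If $T\subset G$, this order therefore contributes to (5)
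$$\frac{r!\,q!}{m!\,n!}\cdot\frac1{rq\,\Pi}.\tag{6}$$

To count the pairs $(F,e)$ in $G$, let each closed node point to one of its neighbors. There are $\Pi$ such mappings. Let $X$ be the number of sources lying on cycles of the mapping, cycles with two nodes included.

We use the following theorem [4, Theorem 3.3]: *in a bipartite graph with two nonempty parts of equal size, in which the neighborhoods of the nodes of one part are nested, the number of unoriented Hamiltonian paths is the square of the number of perfect matchings.* (Isolated nodes are excluded in [4]; if there is one, both numbers are zero.)

Let $S$ be a nonempty set of closed nodes, with equally many sources and sinks. A top-to-bottom path with interior $S$ consists of a Hamiltonian path on $S$, one of $r$ first edges, and one of $q$ last edges. A permutation of $S$ along edges is a pair of perfect matchings. So there are $rq$ times as many paths as permutations. The same is true for empty $S$.

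A path extends to a spanning tree by giving the remaining closed nodes pointers that form no cycle. A permutation extends in just the same way to a mapping whose set of cyclic nodes is $S$. Finally, a path with $l$ interior sources offers $l+1$ choices of $e$. The number of pairs in $G$ is thus
$$rq\,\Pi\,\big(1+E(X\mid G)\big),\tag{7}$$
the pointers being independent and uniform.

The factor $rq\,\Pi$ cancels between (6) and (7). Let $\bar X(r,q)$ be the mean of $X$ when the order is also uniform. Summing over the $k!$ orders and the $\binom mr\binom nq$ choices of open nodes, we find that the mean number of critical pairs with given $r,q$ is
$$\frac{k!}{(m-r)!\,(n-q)!}\,\big(1+\bar X(r,q)\big).\tag{8}$$

The sum over $r,q$ is conveniently expressed by an experiment depending on $p\in(0,1)$. *Source 1 and sink 1 are open. Every other node is open independently with probability $p$. The closed nodes are put in uniformly random order, and each points independently to a uniformly random neighbor in $G$.* Write $E_p$ for the mean in this experiment.

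**Theorem 1.** *For the random problem of Section 2, for all $m,n\ge1$ and $0\le p_0<1$,*
$$EN=(m+n-1)\Big(1+\int_0^1E_pX\,dp\Big),\tag{9}$$
$$EN(p_0)=1+\int_{p_0}^1E_p\big[k(1+X)\big]\,\frac{dp}{1-p}.\tag{10}$$

**Proof.** The experiment produces given values $r,q$ with probability
$$P_p(r,q)=\binom{m-1}{r-1}\binom{n-1}{q-1}p^{r+q-2}(1-p)^k.$$
By Lemma 1 and independence we may multiply (4) by (8). The product is
$$P_p(r,q)\,k\,\big(1+\bar X(r,q)\big)\frac{dp}{1-p}.$$
Adding the first iteration, for which $k=0$, gives (10).

For $k\ge1$ the beta integral gives
$$\int_0^1\frac{kP_p(r,q)}{1-p}\,dp=(m+n-1)\int_0^1P_p(r,q)\,dp.$$
For $k=0$ the right side is 1. This proves (9). ∎

## 5. THE CYCLES OF THE MAPPING

By symmetry we assume from now on that $m\le n$. The letter $C$ denotes absolute constants.

Let $X_l$ count the sources on cycles having exactly $l$ sources, so that $X=\sum X_l$. Then
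$$E(X_l\mid G)=\sum\ \prod_{s=1}^l\frac1{d(i_s)\,d(j_s)},\tag{11}$$
the sum being over sequences $(i_1,j_1,\dots,i_l,j_l)$ of distinct closed sources and sinks, each adjacent to the next and the last to the first.

**Lemma 2.** $E_pX_l\le 2e^{-l(l-1)/(4m)}\,E_pX_1$.

**Proof.** Fix $G$. For closed sources $i,i'$ put $Q(i,i')=d(i)^{-1}\sum1/d(j)$, summed over their common closed neighbors. Then $\sum_iQ(i,i)=E(X_1\mid G)$.

We have $Q(i,i')\le Q(i',i')$. This is clear if $i$ is the higher source. If $i$ is the lower, then $Q(i,i')=Q(i,i)$. This is the average, over the sinks below $i$, of a quantity equal to $0$ at open sinks and $1/d(j)$ at closed ones. That quantity is nondecreasing with height, and hence so is the average.

For a sequence in (11), let $H_s$ count the neighbors of $j_s$ among $i_1,\dots,i_s$, and put $H=\sum_{s<l}H_s$. The reversed sequence $(i_l,j_{l-1},\dots,j_1,i_1,j_l)$ has the same weight. Its value of $H$, added to the original one, counts all edges between $\{i_1,\dots,i_l\}$ and $\{j_1,\dots,j_{l-1}\}$. There are at least $l(l-1)/2$ of these, since $i_s$ is adjacent to $j_s$, and the higher of $i_s,i_{s'}$ is adjacent to both $j_s$ and $j_{s'}$. At the cost of a factor 2 we may therefore keep only sequences with $H\ge l(l-1)/4$.

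Consider the simple random walk on $G$ from $i_1$. At $j_s$ it steps to a new source with probability $1-H_s/d(j_s)\le e^{-H_s/m}$. By successive conditioning, the mean of $e^{H/m}\mathbf 1\{i_1,\dots,i_l\text{ distinct}\}$ is at most 1. The retained walks from $i_1$ thus have total probability at most $e^{-l(l-1)/(4m)}$. The two closing steps contribute at most $Q(i_l,i_1)\le Q(i_1,i_1)$. Sum over $i_1$, and average over $G$. ∎

We next compare the cycles with those of a continuous chain. From a source at height $u\in(0,1)$, this chain moves to a sink at height $v$ uniform in $(0,u)$, and from there to a source uniform in $(v,1)$. Let $\nu_l$ be the measure with density
$$\prod_{s=1}^l\frac1{u_s(1-v_s)}\quad\text{on}\quad u_1>v_1<u_2>\dots<u_l>v_l<u_1 .$$
It is invariant under cyclic shifts of the index $s$, and under the reflection of heights that exchanges sources and sinks. Put
$$\delta=\frac p{1+p},\qquad \Omega=[\delta,1-\delta]^{2l},\qquad \tau_l(p)=\nu_l(\Omega).$$

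Given a point of $\Omega$, list its sink heights as $v_{(1)}>\dots>v_{(l)}$. Let $\rho_s$ count its source heights above $v_{(s)}$, and set
$$\alpha_s=(1+p)(1-v_{(s)}),\qquad e_s=1+\rho_s-s.$$
Every sink is below its predecessor in the cycle, so $\rho_s\ge s$ and $1\le e_s\le l$.

Throw $m-1$ independent uniform points into $[0,1]$. For $s=l,l-1,\dots,1$ in turn, let $B_s$ be the number of remaining points in $[0,\alpha_s]$, and then delete one of these at random, if there is one. If $Y_s$ points originally fell in $[0,\alpha_s]$, then
$$Y_s-l+1\le B_s\le Y_s.\tag{12}$$
Define
$$\Phi=E\prod_{s=1}^l\frac{B_s\,\mathbf 1\{B_s\ge s\}}{B_s+e_s}.\tag{13}$$
Define $\Psi$ in the same way from the reflected heights, with $n$ in place of $m$.

**Lemma 3.** *We have $E_pX_l=\int_\Omega\Phi\Psi\,d\nu_l$, where $0\le\Phi,\Psi\le1$ and*
$$1-\Phi\le\frac{2l}m\sum_s\frac1{1-v_s},\qquad 1-\Psi\le\frac{2l}n\sum_s\frac1{u_s}.\tag{14}$$

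**Proof.** If $l\ge m$, both $X_l$ and $\Phi$ vanish. For the identity we may therefore suppose $l<m$.

Generate the random order by independent heights uniform in $[\delta,1-\delta]$. A node other than source 1 and sink 1 is then closed with height in $du$ with probability $(1+p)\,du$. A source of this kind is adjacent to a closed sink at height $v$ with probability $(1+p)(1-v)$.

The nodes in (11) can be named in $(m-1)_l\,(n-1)_l$ ways, where the subscript denotes a falling factorial. Fix their heights. The degrees of the sinks now depend only on the other sources, and those of the sources only on the other sinks. The sink at $v_{(s)}$ has degree $1+\rho_s+A_s=A_s+s+e_s$, where $A_s$ counts the points in $[0,\alpha_s]$ among $m-1-l$ uniform points. It suffices to prove
$$(m-1)_l\,\prod_s\alpha_s\ \,E\prod_s\frac1{A_s+s+e_s}=\Phi.\tag{15}$$

Put $\alpha_{l+1}=1$, $A_{l+1}=m-1-l$ and $B_{l+1}=m$. Read downward in $s$, both sequences are Markov chains. The variable $A_s$ is binomial with $A_{s+1}$ trials, and $B_s$ is binomial with $(B_{s+1}-1)^+$ trials. The success probability is $\alpha_s/\alpha_{s+1}$ in both cases. For integers $0\le\mu_1\le\dots\le\mu_{l+1}=m-1-l$, it follows that
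$$\frac{\Pr(B_s=\mu_s+s\text{ for all }s)}{\Pr(A_s=\mu_s\text{ for all }s)}
=\prod_{s=1}^l\Big(\frac{\alpha_s}{\alpha_{s+1}}\Big)^s\frac{(\mu_{s+1}+1)\cdots(\mu_{s+1}+s)}{(\mu_s+1)\cdots(\mu_s+s)}
=(m-1)_l\prod_{s=1}^l\frac{\alpha_s}{\mu_s+s}.$$
Substitution in (13) gives (15).

For any $l$, the $s$-th factor in (13) falls short of 1 by at most $2l/(Y_s+1)$. This follows from (12) if $Y_s\ge2l$, and is trivial otherwise. Since $E[1/(Y_s+1)]\le1/(m\alpha_s)$, we obtain (14). ∎

The sum $f(p)=\sum_{l\ge1}\tau_l(p)$ can be evaluated. Put
$$M=1+\frac1p+\ln\frac1p,\qquad \Delta(p)=\frac1{2M}\Big(\ln\frac1p+\int_p^1\frac{\ln^2x}{(1+x)^2}\,dx\Big).$$

**Lemma 4.** *For $0<p<1$,*
$$f(p)=\frac{1-p}{4p}+\frac{1-p}{4(1+p)}\ln\frac1p-\Delta(p),\tag{16}$$
$$f(p)-\frac C{mp^3}\le E_pX\le f(p).\tag{17}$$

**Proof.** The chain from source to source, killed on leaving $[\delta,1-\delta]$, has kernel
$$K_p(u,u')=\frac1u\,\ln\frac{1-\delta}{1-\min(u,u')}.$$
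Thus $\tau_l(p)=\int K_p^l(u,u)\,du$. Each row of $K_p$ has integral at most $1-\delta$, so the series $R(u,u')=u\sum_{l\ge1}K_p^l(u,u')$ converges uniformly. Differentiating the resolvent equation gives
$$(1-u)\,\partial_uR(u,u')=\mathbf 1\{u<u'\}+\int_u^{1-\delta}R(x,u')\,\frac{dx}x .$$
Hence $R$ is the Green's function of the operator $g\mapsto-((1-u)g')'-g/u$, with boundary conditions $g(\delta)=0$ and $g'(1-\delta)=0$.

The homogeneous equation has the solutions $u$ and $Z=u\ln\frac u{1-u}-1$. The combination $U=Mu+Z$ satisfies the left condition, $V=Mu-Z$ satisfies the right one, and $(1-u)(U'V-UV')=2M$. Therefore $R(u,u)=UV/(2M)$, and
$$f(p)=\int_\delta^{1-\delta}\frac{M^2u^2-Z^2}{2Mu}\,du=\frac{M(1-2\delta)}4-\frac1{2M}\int_\delta^{1-\delta}\frac{Z^2}u\,du.$$
In the last integral expand the square, pair $u$ with $1-u$, and substitute $x=u/(1-u)$. The last term becomes $\Delta(p)$, which proves (16).

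The upper bound in (17) follows from Lemma 3. For the lower bound let $\chi(u)=-u^{-1}\ln(1-u)$. This function is increasing, and its integral over $(0,1)$ is $\pi^2/6$. For $0\le p<1$ we have
$$K_p(u,u')\le\chi(u')\min(1,u'/u).\tag{18}$$
Consequently
$$K_p^2(u,u')\le\int_0^1\chi(x)\,\chi(u')\sqrt{u'/x}\,dx\le C\chi(u')\sqrt{u'},$$
and so
$$K_p^l(u,u)\le C(1-\delta)^{l-2}\chi(u)\sqrt u\qquad(l\ge2).\tag{19}$$
Under $\nu_l$ restricted to $\Omega$, each $u_s$ and each $1-v_s$ has density $K_p^l(u,u)$. By (14) and (19),
$$\tau_l(p)-E_pX_l\le Cl^2(1-\delta)^{l-2}/m\qquad(l\ge2).$$
For $l=1$ the difference is at most $C/(m\delta)$, by (14) and (18). Summing over $l$ proves (17). ∎

## 6. THE MEAN FOR LARGE PROBLEMS

**Theorem 2.** *For the random problem of Section 2 and all $1\le m\le n$,*
$$EN\le(m+n-1)\big(\tfrac18\ln m+2.1\big).\tag{20}$$
*For fixed $0<p_0<1$, as $m,n\to\infty$,*
$$\frac{EN(p_0)}{m+n}\to\int_{p_0}^1\big(1+f(p)\big)\,dp.\tag{21}$$

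**Proof.** By Lemma 3 and (18), $E_pX_1\le\tau_1(p)\le\pi^2/6$. Lemma 2 then gives
$$E_pX\le\frac{\pi^2}3\big(1+\sqrt{\pi m}\big)\le10\sqrt m.$$
Use this in (9) for $p<1/(40\sqrt m)$. For larger $p$ use (16) and (17), discarding $\Delta\ge0$. Since
$$\int_0^1\frac{1-p}{1+p}\,\ln\frac1p\,dp=\frac{\pi^2}6-1,\tag{22}$$
we obtain
$$\frac{EN}{m+n-1}\le1+\frac18\ln m+\frac14\ln40+\frac1{160}+\frac14\Big(\frac{\pi^2}6-1\Big),$$
which implies (20).

Now fix $p$. By (17), $E_pX\to f(p)$. The ratio $k/(m+n)$ lies within any fixed distance of $1-p$, except with probability exponentially small in $m+n$, and $X\le m$. Hence the integrand in (10), divided by $m+n$, tends to $1+f(p)$. It is at most $1+f(p)/(1-p)$, which is bounded on $[p_0,1)$ by (16). This proves (21). ∎

Since $f(p)\sim1/(4p)$ as $p\to0$, the integral (21) diverges at zero. The divergence is cut off because a cycle cannot visit a node twice. To locate the cutoff, put
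$$h=\frac{mn}{m+n},\qquad\text{so that}\quad m/2\le h\le m.$$

**Lemma 5.** *Fix $\xi,\eta>0$. If $m,n\to\infty$, $p=\eta/\sqrt h$ and $l/\sqrt h\to\xi$, then*
$$E_pX_l\to\exp\big(-4\eta\xi-\tfrac23\xi^2\big).$$

**Proof.** The kernel $\sqrt{u/u'}\,K_p(u,u')$ is continuous and symmetric. It is positive semidefinite, because a nonnegative increasing function of $\min(u,u')$ is so. By Mercer's theorem, $\tau_l(p)=\sum_j\lambda_j^l$ with $1>\lambda_1\ge\lambda_2\ge\dots\ge0$.

As $\sum\lambda_j\le\pi^2/6$, we have $\lambda_2\le\pi^2/12<1$. The eigenvalues after the first therefore contribute $O(1)$ to $f(p)$ and $o(1)$ to $\tau_l(p)$. From $f(p)\sim1/(4p)$ we get $1-\lambda_1\sim4p$, and thus
$$\tau_l(p)\to e^{-4\eta\xi}.\tag{23}$$

It remains to estimate $\Phi\Psi$. Call a set negligible if its $\nu_l$-measure tends to zero.

By (18), the marginal of $\nu_l$ on $(u_1,v_1,\dots,u_l)$ is dominated by the path measure of the unkilled chain with initial density $\chi$. From any source height, the next source height has density at least $\frac12$ on $[\frac12,1]$. The chain thus satisfies Doeblin's condition and obeys the law of large numbers from every start. Its stationary densities are $2u$ for sources and $2(1-v)$ for sinks.

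Outside a negligible set, the proportions of sources and sinks above height $v$ are consequently $1-v^2+o(1)$ and $(1-v)^2+o(1)$, uniformly in $v$. Hence
$$e_s/l=2v_{(s)}(1-v_{(s)})+o(1)\ \text{ uniformly in }s,\qquad \frac1l\sum v_s=\frac13+o(1).$$
By (19) with $p=0$, the $\nu_l$-integral of $l^{-1}\sum1/(1-v_s)$ is bounded. Enlarging the negligible set, we obtain
$$\frac1{l^2}\sum_s\frac{e_s}{1-v_{(s)}}=\frac23+o(1).\tag{24}$$

Again by (19), the set where some $1-v_s<l^{-3/4}$ has measure $O(l\cdot l^{-9/8})$, and is negligible. Off this set every $m\alpha_s$ is at least a constant times $l^{5/4}$, because $l^2=O(m)$. Chebyshev's inequality, summed over $s$, shows that with probability $1-o(1)$ every $Y_s$ is within a factor $1\pm l^{-1/10}$ of its mean. By (12) we then have, uniformly in $s$,
$$B_s=(1+o(1))\,m\alpha_s,\qquad B_s\ge s,\qquad e_s/B_s=o(1).$$

Now (13) and (24) give $\Phi=e^{-2l^2/(3m)}+o(1)$ on $\Omega$, outside a negligible set. In the same way $\Psi=e^{-2l^2/(3n)}+o(1)$. Since $1/m+1/n=1/h$, the assertion follows from Lemma 3 and (23). ∎

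**Theorem 3.** *For the random problem of Section 2, as $m,n\to\infty$ in any ratio,*
$$EN=(m+n)\Big(\frac18\ln\frac{mn}{m+n}+\kappa+o(1)\Big),$$
*where, $\gamma$ being Euler's constant,*
$$\kappa=\frac12+\frac{\pi^2}{24}+\frac{\gamma+\ln24}8-\int_0^1\Delta(p)\,dp.$$

**Proof.** Fix a large number $L$ and split the integral in (9) at $p=L/\sqrt h$. By (16), (17) and (22), the upper part is
$$\frac14\ln\frac{\sqrt h}L+\frac{\pi^2}{24}-\frac12-\int_0^1\Delta(p)\,dp+O(L^{-2})+o(1).\tag{25}$$
The lower part equals
$$\int_0^L\!\!\int_0^\infty E_{\eta/\sqrt h}\,X_{\lceil\xi\sqrt h\rceil}\,d\xi\,d\eta .$$
For $h\ge1$, Lemma 2 bounds the integrand by $C\exp(-((\xi-1)^+)^2/8)$. By Lemma 5 and dominated convergence, the lower part tends to
$$\int_0^\infty\big(1-e^{-4L\xi}\big)e^{-2\xi^2/3}\,\frac{d\xi}{4\xi}.$$

To evaluate this for large $L$, split at $\xi_0=L^{-1/2}$ and use the standard expansions of the exponential integral. Up to terms vanishing as $L\to\infty$, the two pieces are $\frac14(\ln(4L\xi_0)+\gamma)$ and $-\frac18(\ln(2\xi_0^2/3)+\gamma)$. Their sum is
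$$\frac14\ln L+\frac{\gamma+\ln24}8.\tag{26}$$
Add (25), (26) and the term 1 in (9). Let first $m,n$ and then $L$ tend to infinity. Replacing the factor $m+n-1$ by $m+n$ changes the result by only $O(\ln m)$. ∎

## 7. NUMERICAL EXAMPLES

**Example I.** Take $m=2$. Only source 2 can lie on a cycle. If it is closed at height $u$, each sink other than the first is adjacent to it with probability $\beta=(1+p)u$. The probability that it is closed with this parameter in $d\beta$ is $d\beta$, for $p<\beta<1$.

It points to a sink other than the first with probability $1-(1-(1-\beta)^n)/(n\beta)$. That sink is closed with probability $1-p/\beta$, and then points back with probability $\frac12$. Integrating first over $p$,
$$\int_0^1E_pX\,dp=\frac14\int_0^1\Big(\beta-\frac{1-(1-\beta)^n}n\Big)d\beta=\frac{n-1}{8(n+1)}.$$
Theorem 1 gives
$$EN=n+1+\frac{n-1}8.$$

**Example II.** The case $m=n=2$ can be checked by hand. By symmetry, suppose $c_{11}$ is the least cost and $a_1<b_1$. Three iterations suffice unless the second introduces $(2,1)$, the third introduces $(1,2)$, and $a_1<b_2$. In that event $x_{11}$ leaves the basis and a fourth iteration finishes. Each of the three conditions has probability $\frac12$ given the earlier ones. Hence $EN=3\frac18$, as in Example I.

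**Example III.** Numerical quadrature gives $\int_0^1\Delta\,dp\approx0.079$, so that $\kappa\approx1.30$. By Theorem 3 the ratio of $EN$ to the $m+n-1$ pivots of a plain Phase I is unbounded. By (20) it is nevertheless less than 3 whenever there are at most 1000 sources, however many sinks there may be.
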